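\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\setlist[enumerate,1]{label=\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\E}{\mathbf E}
\newcommand{\pp}{\langle p_1,p_2\rangle}

\title[A short proof of Schlemm's unimodality theorems]{A short proof of Schlemm's unimodality theorems for one and two Bernoulli variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schlemm determined when $t^{-2}\log\E\ee^{tX}$ is strictly unimodal, for $X$ a sum of one or two independent, centred, non-degenerate Bernoulli variables. We give a short proof of his theorems, including the description of the parameter regions. It rests on two identities for hyperbolic functions.
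\end{abstract}

\maketitle

\section{Introduction and main results}

Let $0<p<1$ and $q=1-p$. A generalised Bernoulli variable $X\sim\mathrm{Ber}(p)$ equals $q$ with probability $p$ and $-p$ with probability $q$. The inequality of Kearns and Saul \cite{KS} says that the function
\[
g_p(t)=t^{-2}\log\left[p\ee^{qt}+q\ee^{-pt}\right],
\]
extended analytically to $t=0$, is largest at $t_p^*=2\log(q/p)$. Complete proofs appear in \cite{BK,BM}. Call a function \emph{strictly unimodal} if its derivative is positive to the left of some point and negative to the right of it. Berend and Kontorovich \cite{BK} asked whether $g_p$ has this property. Schlemm \cite{S} showed that it does, and the question was treated again in \cite{AMN} by means of a differential equation.

\begin{theorem}\label{thm:one}
For $0<p<1$, the derivative $g_p'(t)$ has the sign of $t_p^*-t$.
\end{theorem}

The main theorem of \cite{S} concerns the Poisson-binomial variable $X=X_1+X_2$, where the $X_i\sim\mathrm{Ber}(p_i)$ are independent. Write $q_i=1-p_i$, $p^\pm=(3\pm\sqrt3)/6$ and
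\[
g=g_{p_1}+g_{p_2},\qquad t^*=\log\frac{q_1q_2}{p_1p_2},\qquad x=1-p_1-p_2,\qquad y=p_1-p_2,\qquad V=p_1q_1+p_2q_2.
\]
Let $C$ be the set of $\pp\in(0,1)^2$ for which $g$ is strictly unimodal. Define further subsets of $(0,1)^2$ by
\begin{align*}
A&=\{x^2+3y^2\leq1\},&
B&=\{x\neq0,\ V|t^*|\leq2|x|\}\cup\{x=0,\ 3y^2\leq1\},\\
D&=\{y^2\leq12p_1q_1p_2q_2\},&
\Delta&=\{p_2<\min(p_1,q_1)\}.
\end{align*}
Exchanging $p_1$ and $p_2$ leaves $g$ unchanged, and replacing both $p_i$ by $q_i$ turns $g(t)$ into $g(-t)$. The sets $A,B,C,D$ are invariant under these maps, so it suffices to consider $p_1+p_2\leq1$, that is, $t^*\geq0$.

\begin{theorem}\label{thm:main}
We have $C\subset B\subset A$. If $p_1,p_2\in(0,1)$ and $p_1+p_2\leq1$, then $g'(t^*)=0$ and
\begin{enumerate}
\item $g'>0$ on $(-\infty,0)$ if and only if $\pp\in A$;
\item $g'<0$ on $(t^*,\infty)$ if and only if $\pp\in B$;
\item when $t^*>0$, $g'>0$ on $(0,t^*)$ if and only if $\pp\in C$.
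\end{enumerate}
The set $C$ contains the diagonal of $(0,1)^2$ and meets the line $x=0$ in the segment $p^-\leq p_1\leq p^+$. There is a function $\gamma:(0,p^+)\to(0,p^-)$ such that
\[
C\cap\Delta=\{\pp\in\Delta:\ p_1<p^+,\ p_2>\gamma(p_1)\}.
\]
For $p_2=\gamma(p_1)$, the equations $g'(t)=g''(t)=0$ have a solution in $(t^*/2,t^*)$.
\end{theorem}

\begin{theorem}\label{thm:D}
The set $D$ is contained in $C$. The sets $A$, $B$ and $D$ are convex and closed in $(0,1)^2$.
\end{theorem}

These are Theorems 1.2 and 1.3 of \cite{S}, together with the descriptions of the sets given there. Our wording differs from the printed one in three respects. First, we exclude $p_i\in\{0,1\}$, where $g_{p_i}\equiv0$ and $t^*$ is undefined. Second, we state the normalisation $t^*\geq0$, which \cite{S} makes in the proof, and we specify $B$ and $C$ on the line $x=0$, where the inequality for $B$ and the condition in iii) are vacuous. Third, we correct two misprints: $g(t^*)=0$ should read $g'(t^*)=0$, and the term $12p_1^2p_2^2$ in the polynomial defining $D$ should have a minus sign. The latter correction enlarges $D$.

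\begin{corollary}
If $\pp\in C$, then, with $x/t^*$ read as $V/2$ when $x=0$,
\begin{equation}\label{eq:KS2}
\E\ee^{tX}\leq\exp\left(xt^2/t^*\right)\quad\text{for all }t\in\R.
\end{equation}
\end{corollary}
\begin{proof}
The maximum of $g$ is $g(t^*)$, which equals $x/t^*$ by \eqref{eq:K} below.
\end{proof}

From \cite{S} we take the function $f=t^3g'$ and the use of its concavity on the three intervals. The proof there locates up to four inflection points, computes and compares the boundary curves of $A$ and $B$, and analyses the sign of $f$ over the parameter plane. Here the inclusion $B\subset A$ follows because a function with a non-positive integral is non-positive somewhere. The dependence on the parameters reduces, by Lemma~\ref{lem:sinh}, to the concavity of $\sinh$ on the negative axis. We have not seen that lemma elsewhere. Writing a Bernoulli law as an exponential tilt of a symmetric law is a standard device, which we apply to the sum. The factorisation \eqref{eq:L3} occurs in other variables in \cite{S} and in the work of Atouani, Marchal and Arbel \cite{AMA}, whose Theorem 3.2 gives \eqref{eq:KS2} on $D$.

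Two problems are posed in \cite{S}. We do not settle the first, whether $C$ is convex. The second asks for which parameters \eqref{eq:KS2} holds. For $x\neq0$ our formulas give the following answer, which is not needed for the theorems above.

\begin{proposition}\label{prop:exact}
If $p_1,p_2\in(0,1)$ and $x\neq0$, then \eqref{eq:KS2} holds if and only if
$xt^*+8\log\left(\sqrt{p_1q_2}+\sqrt{p_2q_1}\right)\leq0$.
\end{proposition}

\section{Proof for one Bernoulli variable}

Fix $t\neq0$ and put $\tau=t/2$,
\[
z_p=\log\left(q\ee^{-\tau}+p\ee^{\tau}\right),\qquad \phi(z)=\frac{\tau}{\sinh\tau}\sinh z-z.
\]
Clearly $|z_p|<|\tau|$. The function $\phi$ is odd, is strictly concave on $(-\infty,0]$, and vanishes at $-|\tau|$ and $0$. Hence $\phi(z_p)$ has the sign of $-z_p$.

\begin{lemma}\label{lem:sinh}
We have $t^3g_p'(t)=2\phi(z_p)$.
\end{lemma}
\begin{proof}
Let $\mu=q-p$ and $W=\ee^{z_p}=\cosh\tau-\mu\sinh\tau$, and let a dot denote $\mathrm d/\mathrm d\tau$. Then
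\[
(\dot W-\mu W)\sinh\tau=(1+\mu^2)\sinh^2\tau-2\mu\sinh\tau\cosh\tau=W^2-1,
\]
so $\dot z_p-\mu=2\sinh z_p/\sinh\tau$. Since $t^2g_p(t)=z_p+\mu\tau$, we get $t^3g_p'(t)=\tau(\dot z_p-\mu)-2z_p=2\phi(z_p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
As $\ee^{z_p}-1=(1-\ee^{-\tau})(p\ee^\tau-q)$, the sign of $z_p$ is that of $t(t-t_p^*)$. The lemma now gives the claim for $t\neq0$. At $t=0$ we have $g_p'(0)=pq(q-p)/6$, which has the sign of $t_p^*$.
\end{proof}

\section{Proof for the sum of two Bernoulli variables}

Let $K(t)=\log\E\ee^{tX}=t^2g(t)$ and $f(t)=t^3g'(t)=tK'(t)-2K(t)$. Put
\[
m=\frac{t^*}2,\qquad c=\frac{p_1q_2+p_2q_1}{2\sqrt{p_1q_1p_2q_2}}\geq1,\qquad L(s)=\log(c+\cosh s).
\]
Since $c^2-1=y^2/(4p_1q_1p_2q_2)$, we have $D=\{c\leq2\}$. The Laplace transform of $X$ is
\[
\ee^{xt}\left(q_1q_2\ee^{-t}+p_1q_2+p_2q_1+p_1p_2\ee^t\right)=2\sqrt{p_1q_1p_2q_2}\,\ee^{xt}\left(c+\cosh(t-m)\right).
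\]
As $L$ is even and $K(0)=0$, this gives
\begin{equation}\label{eq:K}
K(t)=xt+L(t-m)-L(m).
\end{equation}
Differentiating $L''(s)=(1+c\cosh s)/(c+\cosh s)^2$, we find
\begin{equation}\label{eq:L3}
L'''(s)=\frac{(c^2-2-c\cosh s)\sinh s}{(c+\cosh s)^3}.
\end{equation}
The first factor of the numerator is strictly decreasing for $s\geq0$, and its value at $0$ is $(c-2)(c+1)$. In particular,
\begin{equation}\label{eq:star}
\text{if $s>0$ and $L'''(s)\leq0$, then $L'''<0$ on $(s,\infty)$.}
\end{equation}

\begin{lemma}\label{lem:values}
We have $f(0)=f'(0)=f(2m)=0$, $f''(t)=tL'''(t-m)$ and
\[
6g'(0)=-L'''(m)=\tfrac12x(1-x^2-3y^2),\qquad f'(2m)=Vt^*-2x=2\int_0^m sL'''(s)\,\mathrm ds.
\]
\end{lemma}
\begin{proof}
The first three cumulants of $X$ are $0$, $V$ and $\sum p_iq_i(q_i-p_i)=6g'(0)$. The numbers $q_i-p_i$ are $x\mp y$, and $4p_iq_i=1-(q_i-p_i)^2$. So \eqref{eq:K} yields
\begin{equation}\label{eq:cum}
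L'(m)=x,\qquad L''(m)=V=\tfrac12(1-x^2-y^2),\qquad -L'''(m)=\tfrac12x(1-x^2-3y^2).
\end{equation}
It follows that $K(2m)=2mx$, $K'(2m)=2x$ and $K''(2m)=V$. Now use $f'=tK''-K'$, $f''=tK'''$ and $(sL''-L')'=sL'''$.
\end{proof}

We first dispose of the line $x=0$.

\begin{lemma}\label{lem:line}
If $m=0$, then membership in each of $A,B,C,D$ is equivalent to $p^-\leq p_1\leq p^+$, and parts i) and ii) of Theorem~\ref{thm:main} hold.
\end{lemma}
\begin{proof}
Here $c=(1+y^2)/(1-y^2)$, so the conditions $c\leq2$, $3y^2\leq1$ and $p^-\leq p_1\leq p^+$ are equivalent. If $c\leq2$, then $f''(t)=tL'''(t)<0$ for $t\neq0$. Hence $f(t)<0$ for $t\neq0$, and $g'(t)$ has the sign of $-t$. If $c>2$, then $f''$, and hence $f$, is positive in a punctured neighbourhood of $0$, where $g'(t)$ therefore has the sign of $t$.
\end{proof}

The next proposition is the core of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:core}
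If $m>0$, then parts i)--iii) of Theorem~\ref{thm:main} hold. Moreover, $\pp\in B$ implies $\pp\in A$, and $\pp\in C$ implies $f'(2m)<0$ and $\pp\in B$.
\end{proposition}
\begin{proof}
We have $x=L'(m)>0$. By Lemma~\ref{lem:values}, membership in $A$ means $L'''(m)\leq0$, and membership in $B$ means $f'(2m)\leq0$.

i) If $L'''(m)\leq0$, then $f''<0$ outside $[0,2m]$, by \eqref{eq:star} and because $L'''$ is odd. As $f(0)=f'(0)=0$, we get $f<0$, that is $g'>0$, on $(-\infty,0)$. If $L'''(m)>0$, then $g'(0)<0$, so $g'$ is negative just to the left of $0$.

ii) If $f'(2m)\leq0$, the integral in Lemma~\ref{lem:values} shows that $L'''$ is non-positive somewhere in $(0,m)$. By \eqref{eq:star}, $L'''(m)<0$. Thus $\pp\in A$, $g'(0)>0$, and $f''<0$ on $[2m,\infty)$. As $f(2m)=0$, we get $f<0$ on $(2m,\infty)$. If $f'(2m)>0$, then $f$ is positive just to the right of $2m$.

iii) If $g$ is strictly unimodal, its mode is the critical point $2m$, so $g'>0$ on $(0,2m)$. Conversely, let $f>0$ on $(0,2m)$. Then $f'(2m)\leq0$, so the two preceding paragraphs give $g'>0$ on $(-\infty,0]$ and $g'<0$ on $(2m,\infty)$. Hence $\pp\in C$. They also give $f''(2m)<0$, so $f'(2m)=0$ is impossible: it would make $f$ negative just to the left of $2m$.
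\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
For the inclusion we may assume $m>0$, by symmetry and Lemma~\ref{lem:line}. If $c\leq2$, then $f''>0$ on $(0,m)$ and $f''<0$ on $(m,2m)$ by \eqref{eq:L3}. Since $f(0)=f'(0)=0$, the function $f$ is positive on $(0,m]$. Since $f(2m)=0$, concavity keeps it positive on $[m,2m)$. So $D\subset C$.

The set $A$ is the part of the square inside a closed ellipse. Next, $2c=r^{1/2}+r^{-1/2}$ with $r=p_1q_2/(p_2q_1)$, so $c\leq2$ means $\lambda\leq r\leq1/\lambda$, where $\lambda=(2-\sqrt3)^2=(p^-/p^+)^2$. Thus
\begin{equation}\label{eq:delta}
D=\{p_2\geq\delta(p_1),\ p_1\geq\delta(p_2)\},\qquad \delta(p)=\frac{\lambda p}{1-p+\lambda p}.
\end{equation}
As $\delta$ is continuous and convex, $D$ is closed and convex.

For $B$ we use, as in \cite{S}, a parametrisation of the boundary. The function $\Lambda(u)=\coth u-1/u$ is an odd increasing bijection $\R\to(-1,1)$, with $\Lambda'=1-\Lambda^2-2\Lambda/u>0$ and $\Lambda'(0)=1/3$. Write $x=\Lambda(u)$. Since $L''(s)=L'(s)\coth s-L'(s)^2$, \eqref{eq:cum} gives $V=x\coth m-x^2$. So for $x>0$,
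\[
mV\leq x\iff\Lambda(m)\leq x\iff m\leq u\iff V\geq x\coth u-x^2=x/u\iff y^2\leq\Lambda'(u).
\]
By symmetry and the definition of $B$ at $x=0$, we obtain $B=\{|y|\leq b(x)\}$, where $b(\Lambda(u))=\Lambda'(u)^{1/2}$. The function $b$ is smooth, and $b''(x)$ has the sign of $2\Lambda'\Lambda'''-3\Lambda''^2$ at $u$. With $h=1/\sinh u$ we have
\[
\Lambda'=u^{-2}-h^2,\qquad\Lambda''=2h^2\coth u-2u^{-3},\qquad\Lambda'''=6u^{-4}-4h^2-6h^4,
\]
and therefore
\begin{align*}
\tfrac12(u\sinh u)^4\left(3\Lambda''^2-2\Lambda'\Lambda'''\right)&=(2u^2+3)\cosh2u-6u\sinh2u+2u^4+4u^2-3\\
&=\sum_{k\geq4}(2k-1)(k-3)\frac{(2u)^{2k}}{(2k)!}\geq0.
\end{align*}
Hence $b$ is concave, and $B$ is closed and convex.
\end{proof}

It remains to describe $C\cap\Delta$. We first show that increasing $p_2$ preserves unimodality.

\begin{lemma}\label{lem:mono}
Let $p_2<p_2'<\min(p_1,q_1)$. If $\pp\in C$, then $\langle p_1,p_2'\rangle\in C$.
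\end{lemma}
\begin{proof}
Fix $t>0$ below the value of $t^*$ for $\langle p_1,p_2'\rangle$; it is then also below the value for $\pp$. Let $z_1,z_2,z_2'$ be the values of $z_p$ at $p_1,p_2,p_2'$, so that $z_2<z_2'<z_1$. Formula \eqref{eq:K} for $\langle p_1,p_2'\rangle$ gives $z_1+z_2'=L(t-m)-L(m)<0$. By Lemma~\ref{lem:sinh} and Proposition~\ref{prop:core}, we know that $\phi(z_1)+\phi(z_2)>0$ and must show that $\phi(z_1)+\phi(z_2')>0$.

If $z_1\leq0$, then $\phi(z_1)\geq0$ and $\phi(z_2')>0$. If $z_1>0$, then $w\mapsto\phi(z_1)+\phi(w)$ is concave on $[z_2,-z_1]$, positive at the left end and zero at the right end. It is therefore positive at the interior point $z_2'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:values} gives $g'(t^*)=0$. Lemma~\ref{lem:line} and Proposition~\ref{prop:core} give i)--iii), the description of $C$ on the line $x=0$ and, by symmetry, $C\subset B\subset A$. The diagonal lies in $D\subset C$.

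Fix $p_1$ and let $J=\{p_2:\pp\in C\cap\Delta\}$. If $p_1\geq p^+$, then $y>2p_1-1\geq1/\sqrt3$ for $\pp\in\Delta$, so $\pp\notin A$ and $J$ is empty. Let $p_1<p^+$. Then $\delta(p_1)<p_1$ and $\delta(p_1)<\delta(p^+)=p^-<q_1$, so $\delta(p_1)\in J$ by \eqref{eq:delta}. Small values of $p_2$ are not in $J$, because $Vt^*\to\infty$ as $p_2\to0$ and $C\subset B$. Thus $\gamma(p_1):=\inf J$ lies in $(0,p^-)$, and by Lemma~\ref{lem:mono} the set $J$ is an interval with endpoints $\gamma(p_1)$ and $\min(p_1,q_1)$.

Since $g'(t^*)=0$, the quotient $g'(\theta t^*)/(1-\theta)$ extends to a continuous function of $\theta\in[0,1]$ and $p_2$, with value $-f'(t^*)/(t^*)^2$ at $\theta=1$. By Proposition~\ref{prop:core}, it is positive for all $\theta\in[0,1]$ exactly when $p_2\in J$. So $J$ is open, and $\gamma(p_1)\notin J$.

At $p_2=\gamma(p_1)$, continuity gives $f\geq0$ on $(0,t^*)$, and iii) then gives a zero $\hat t$ of $f$ in this interval. Thus $f(\hat t)=f'(\hat t)=0$, that is, $g'(\hat t)=g''(\hat t)=0$. As also $f(0)=f'(0)=0$, Rolle's theorem yields two zeros of $f''$ in $(0,\hat t)$. By \eqref{eq:L3} there is at most one in $(0,m)$, so $\hat t>m$.
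\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By symmetry assume $m>0$. By \eqref{eq:K}, inequality \eqref{eq:KS2} says that the even function
\[
R(s)=\frac{x(s^2-m^2)}{2m}-L(s)+L(m)
\]
is non-negative. Since $L(0)-L(m)=2\log(\sqrt{p_1q_2}+\sqrt{p_2q_1})$, the stated condition is $R(0)\geq0$, so it is necessary.

Suppose that $R(0)\geq0$ but $R$ takes a negative value. We have $R(m)=R'(m)=R'(0)=0$ and $R(s)\to\infty$ as $s\to\infty$, so $R$ attains its minimum at some $s_0>0$ with $s_0\neq m$. Counting multiplicities, $R'''=-L'''$ has at most one positive zero, so $R'$ has at most two by Rolle's theorem. Hence $m$ and $s_0$ are the only positive zeros of $R'$, both are simple, and $m$ is a strict local maximum. If $s_0>m$, then $R(0)<R(m)=0$. If $s_0<m$, then $R$ decreases on $[m,\infty)$. Both are impossible.
\end{proof}

\end{document}
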